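# A MEMORY BARRIER FOR INERTIAL PROXIMAL POINT ALGORITHMS WITH FIXED RELATIVE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proximal point methods for monotone inclusions in an infinite-dimensional real Hilbert space, when the step sizes are bounded above and each resolvent is evaluated with relative error at most a fixed $\eta\in(0,1)$. The methods keep an anchor and $m$ further vectors, which they update by linear combinations. This covers anchored schemes with $m-1$ inertial terms. We prove that, for every $m$ and $\eta$, no such method can guarantee strong convergence on all affine strongly monotone problems, however its coefficients are chosen. When the coefficients are prescribed, or depend continuously on the inner products of the computed residuals, we show that $\Theta(\log(1/\varepsilon))$ stored vectors are necessary and sufficient to reach a residual of $\varepsilon$ times the initial distance to the solution set. For arbitrary rules we obtain a lower bound of order $\log\log(1/\varepsilon)$. The constants depend on $\eta$.

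*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C60.

*Key words and phrases.* proximal point algorithm; inertial terms; relative errors; strong convergence; memory lower bounds.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $A:H\to2^H$ is a maximal monotone operator, with resolvents $J_\gamma=(I+\gamma A)^{-1}$, $\gamma>0$. The problem under study is to find $x\in H$ with
$$0\in A(x).\tag{1.1}$$
The proximal point algorithm $x_{n+1}=J_{\gamma_n}x_n+e_n$ of Rockafellar [12] converges weakly when $\inf\gamma_n>0$ and the errors are summable. Güler [5] showed that strong convergence can fail. It is restored by anchoring the iterates to a point $u$ [2, 7, 19]. Alvarez and Attouch [1] added an inertial term to the proximal step, and Shehu [14] combined the two devices in the scheme
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\gamma_n}\big(x_n+\beta_n(x_n-x_{n-1})\big)+e_n.\tag{1.2}$$
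With an adaptive cap on $\beta_n$, he proved strong convergence when $\sum\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$.

These conditions ask for ever more accurate resolvents. A natural alternative is to compute each proximal step to a fixed number of digits, so that the value obtained at $y$ is $J_\gamma y+e$ with
$$\|e\|\le\eta\,\|y-J_\gamma y\|.\tag{1.3}$$
Relative criteria appear in [12, 6, 16], with tolerances that tend to zero. Solodov and Svaiter [15] allow a fixed tolerance, but their method uses an exact point of the graph of $A$, which (1.3) does not supply. Recent work treats nonsummable absolute errors [8, 20]. For saddle point problems, Vasin et al. [18] proved that gradient descent-ascent tolerates only a relative error that shrinks with the condition number, and they observed the same numerically for the extragradient method.

This raises a question about the whole family of schemes like (1.2). Can some finite number of inertial terms, with a good enough rule for the parameters, cope with a fixed relative error? We show that the answer is no. Let $H$ be infinite-dimensional, fix $\eta\in(0,1)$, and let the step sizes be bounded above. Consider methods that keep $u$ and $m$ further vectors and combine them linearly (Definition 3.3). Normalize $\operatorname{dist}(u,A^{-1}(0))=1$. With constants $C>1>q$ depending only on $\eta$, we prove the following.

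1. On a single affine strongly monotone problem, errors satisfying (1.3) can keep the residual of every such method at least $\exp(-C^m)$ forever. The coefficients may be adaptive, discontinuous or random.
2. If the coefficients depend continuously on the inner products of the computed residuals, the bound improves to $C^{-m}$.
3. A method with constant coefficients reaches a residual $O(q^m)$ for every maximal monotone operator with a zero.

The lower bounds hold for any number of iterations. They therefore differ from the iteration bounds under relative gradient errors in [17], and from the trade-offs between bits and oracle calls in [9]. The obstruction does not arise in convex minimization, where one vector suffices to drive the residual to zero (Section 5).

We borrow two ideas from control theory. The separation argument in Section 4 is a finite form of the necessity of scaled small-gain conditions [10, 13]. The upper bound uses a Zames–Falb multiplier [21]; see [4] for frequency-domain analysis under relative errors. The main new ingredients are Lemmas 2.3 and 2.5, which bound the norm of a triangular matrix in terms of its memory and a resolvent estimate.

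## 2. PRELIMINARIES

Let $T$ be a finite rooted forest. We write $n^-$ for the parent of $n$, and $k\prec n$ if $k$ is a strict ancestor of $n$. A path will represent time, and a tree will represent the choices open to an adaptive method. Matrices act on $\mathbb C^T$ with the Euclidean norm. A matrix $X$ is *causal* if $X_{nk}=0$ unless $k\preceq n$.

A matrix $G$ *has order $m$* if there are $a_n,b_n\in\mathbb R^m$ and $M_n\in\mathbb R^{m\times m}$ such that
$$(Gf)_n=a_n^{\mathsf T}z_n,\qquad z_n=M_nz_{n^-}+b_nf_{n^-},\qquad z_n=0\text{ at the roots}.\tag{2.1}$$
Minimality of $m$ is not required, and order $0$ means $G=0$. Such a $G$ is causal with zero diagonal, so $R_G(\lambda):=(I+\lambda G)^{-1}$ is a polynomial in $\lambda$. We call $G$ *$K$-stable* if
$$\|R_G(\lambda)\|\le K\quad\text{for all }\lambda\in\Omega:=\{\lambda\in\mathbb C:\operatorname{Re}\lambda\ge0,\ |\lambda|\le1\}.$$
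We always take $K\ge2$. We shall use the identity
$$I+\lambda(1+\xi)G=(I+\lambda G)\big(I+\xi(I-R_G(\lambda))\big).\tag{2.2}$$

A *layering* is a map $\ell:T\to\mathbb Z$ with $\ell(k)\le\ell(n)$ whenever $k\prec n$. Its level sets are the *layers*. The depth is one example. Write $X_J$ for the principal submatrix of $X$ on $J\subset T$. Given a layering and $0<r\le1$, let $X^{[r]}$ have the entries $r^{\ell(n)-\ell(k)}X_{nk}$. The map $X\mapsto X^{[r]}$ is a diagonal similarity.

**Lemma 2.1.** *Let $G$ have order $m$.*

(i) *If $J$ is a union of consecutive layers, then $G_J$ has order $m$ and $R_{G_J}(\lambda)=R_G(\lambda)_J$.*

(ii) *Positive diagonal similarities preserve the order, and $G(I+tG)^{-1}$ has order $m$ for real $t$.*

(iii) *$G$ is a limit of matrices of the form (2.1) with all $M_n=I$.*

(iv) *$\|X^{[r]}\|\le\|X\|$ for causal $X$. For the depth layering, $G^{[r]}\to0$ as $r\to0$.*

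*Proof.* (i) A vertex between two vertices of $J$ lies in $J$. Hence (2.1) restricts to $J$, and $(XY)_J=X_JY_J$ for causal $X,Y$.

(ii) For the first claim rescale $a_n$ and $b_n$. For the second replace $M_n$ by $M_n-tb_na_{n^-}^{\mathsf T}$.

(iii) Perturb the $M_n$ to be invertible, and change the basis at each vertex.

(iv) $X^{[r]}$ is a polynomial in $r$, and it is unitarily equivalent to $X$ for complex $|r|=1$. Apply the maximum principle. The last claim holds because $G$ has zero diagonal. $\square$

The first estimate says that stability forces sublinear growth.

**Lemma 2.2.** *There are $C_0\ge1$ and $\vartheta\in(0,1)$, depending only on $K$, with the following property. If $G$ is $K$-stable, $\mu\ge1$, and $T$ is split into at most $N$ layers $J$ with $\|G_J\|\le\mu$, then*
$$\|G\|\le C_0\,\mu N^{\vartheta}.$$

*Proof.* Dividing $G$ by $\mu$ preserves $K$-stability, so let $\mu=1$. We may assume $\Lambda:=\|G\|\ge2$. By (2.2),
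$$\|R_G(\lambda)\|\le2K\quad\text{if }|\lambda|\le1\text{ and }|\arg\lambda|\le\tfrac\pi2+\tfrac1{4K}.$$
Write $G=D+E$, where $D$ is the block diagonal part. Since $E$ strictly raises the layer,
$$R_G(\lambda)=\sum_{j<N}\big(-\lambda R_D(\lambda)E\big)^jR_D(\lambda).$$
For $|\lambda|\le\frac12$ this gives $\|R_G(\lambda)\|\le2e^L$, where $L=N\log(1+\Lambda)\ge1$.

Put $b=1-1/(2\pi K)$, and consider the remaining sector $\{|\lambda|<\frac12,\ |\arg(-\lambda)|<b\pi/2\}$. The map $w=(-2\lambda)^{1/b}$ takes it onto a half-disc. There the harmonic measure of the semicircle is at most $\frac4\pi|w|$, by odd reflection and the Schwarz lemma for harmonic functions. As $\log\|R_G\|$ is subharmonic, we have on this sector
$$\log\|R_G(\lambda)\|\le\log(2K)+\tfrac4\pi L\,|2\lambda|^{1/b}.$$
Thus $\|R_G(\lambda)\|\le8K$ on the whole circle $|\lambda|=L^{-b}/2$. Cauchy's estimate for $R_G'(0)=-G$ yields
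$$\Lambda\le16K\big(N\log(1+\Lambda)\big)^b.$$
The claim follows with $\vartheta=(1+b)/2$. $\square$

On a path, each fixed range of scales uses up one dimension of the state. The proof starts from the doubling decomposition familiar from weighted Hardy inequalities.

**Lemma 2.3.** *If $T$ is a path and $G$ is $K$-stable of order $m$, then $\|G\|\le C^m$, where $C$ depends only on $K$.*

*Proof.* By Lemma 2.1(iii), after replacing $K$ by $K+1$, we may assume that $G_{nk}=\langle\alpha_n,\beta_k\rangle$ for $n>k$, with $\alpha_n,\beta_k\in\mathbb R^m$.

Call an interval $U\subset T$ *$r$-good* if there are a matrix $G'$ on $U$ of this form, with vectors in $\mathbb R^r$, and a nonnegative measure $\omega$ on $U$ such that
$$\|G_J-G'_J\|\le\omega(J)\ \text{ for all intervals }J\subset U,\qquad \omega(U)\le\tfrac1{16}\|G_U\|.$$
The whole path is $m$-good, and a $0$-good interval has $G_U=0$. Fix an integer $N>16$ with $16C_0(24N)^\vartheta<N/4$, and put $C=N/16$. The lemma follows by applying the next claim $m$ times.

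*Claim.* If $U$ is $r$-good, $r\ge1$ and $\Lambda:=\|G_U\|\ge C$, then $U$ contains an $(r-1)$-good interval $J$ with $\|G_J\|\ge\Lambda/C$.

Number the points of $U$ from $1$, and let $\alpha_n,\beta_k\in\mathbb R^r$ now denote the vectors of $G'$. Put
$$W_t=\epsilon I+\sum_{k\le t}\beta_k\beta_k^{\mathsf T},$$
where $\epsilon>0$ satisfies $\epsilon\sum_n\|\alpha_n\|^2\le\Lambda^2$. Let $t_0=0$, and let $t_j$ be the first $t>t_{j-1}$ with $W_t\ge5W_{t_{j-1}}$ as quadratic forms. If there is none, let $t_j$ be the end of $U$. This splits $U$ into blocks $U_j=(t_{j-1},t_j]$. The increments $\Delta_j=W_{t_j}-W_{t_{j-1}}$ satisfy $\Delta_j\ge4\Delta_{j-1}$, except possibly for the last block.

Let $\mathcal A_i$ be the matrix with rows $\alpha_n^{\mathsf T}$, $n\in U_i$. For $i>j$, the block $G'_{ij}$ satisfies
$$\|G'_{ij}\|^2=\|\mathcal A_i\Delta_j\mathcal A_i^{\mathsf T}\|\le4^{-(i-1-j)}\|G'_{i,i-1}\|^2.$$
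Summing over the block diagonals gives $\|G'\|\le3\|G'_V\|$ for some union $V$ of at most two consecutive blocks. Therefore
$$\|G_V\|\ge\tfrac13\cdot\tfrac{15}{16}\Lambda-\tfrac1{16}\Lambda=\tfrac14\Lambda.\tag{2.3}$$

Fix a block $U_j\subset V$, and put $U_j^\circ=U_j\setminus\{t_j\}$ and $W=W_{t_{j-1}}$. By the choice of $t_j$ there is $\sigma\in\mathbb R^r$ with
$$\sigma^{\mathsf T}W\sigma=1,\qquad\sum_{k\in U_j^\circ}\langle\sigma,\beta_k\rangle^2\le4.$$
For $s=W\sigma$ we have $\langle\sigma,s\rangle=1$ and
$$\sum_{n\in U_j}\langle\alpha_n,s\rangle^2\le\|\mathcal A_jW\mathcal A_j^{\mathsf T}\|\le\|G'\|^2+\Lambda^2\le4\Lambda^2.$$
On $U_j^\circ$ replace $\beta_k$ by $\beta_k-\langle\sigma,\beta_k\rangle s\in\sigma^\perp$. The resulting matrix $G''$ has the required form in dimension $r-1$. The entries of $G'-G''$ below the diagonal are $\langle\alpha_n,s\rangle\langle\sigma,\beta_k\rangle$. Using the Hilbert–Schmidt norm, we get $\|G_J-G''_J\|\le\omega'(J)$ for intervals $J\subset U_j^\circ$, where
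$$\omega'(J)=\omega(J)+\frac12\sum_{k\in J}\Big(\Lambda\langle\sigma,\beta_k\rangle^2+\Lambda^{-1}\langle\alpha_k,s\rangle^2\Big).$$
Note that $\omega'(U_j^\circ)\le5\Lambda$.

Cut $U_j^\circ$ from left to right, taking alternately a maximal, possibly empty, interval with $\omega'\le\Lambda/N$ and a single point. Each such pair has mass greater than $\Lambda/N$. So $V$ is cut into at most $24N$ pieces, each of which is a single point or an interval with $\omega'\le\Lambda/N$.

If $\|G_J\|\le\Lambda/C$ on all pieces, Lemma 2.2 gives $\|G_V\|<\Lambda/4$, contrary to (2.3). Hence some piece $J$ has $\|G_J\|>16\Lambda/N$. It is not a single point, so $\omega'(J)\le\|G_J\|/16$. This proves the claim. $\square$

On a tree the direction $\sigma$ would depend on the branch, and a different decomposition is needed.

**Lemma 2.4.** *Let $Z$ have order $m\ge1$, with $\|Z\|<1$, and let $0<\delta<1$. There is a layering $E_0,E_1,\dots$ of $T$ such that:*

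(i) *for $i>j$, the block of $Z$ from $E_j$ to $E_i$ has norm at most $2^{1-(i-j)}$;*

(ii) *each $E_i$ splits into at most $6m^2/\delta^2$ layers $J$, on each of which $Z_J$ is within $\delta$ of a matrix of order $m-1$.*

*Proof.* We prove both norm bounds with an extra factor $\|Z\|$ when all $M_n=I$. Since $T$ is finite and $\|Z\|<1$, Lemma 2.1(iii) then gives the general case.

Put $P_n=\sum_{k\succeq n}a_ka_k^{\mathsf T}$. For every input $f$, with states $z_n$, and every antichain $Y$,
$$\sum_{n\in Y}z_n^*P_nz_n\le\|Z\|^2\|f\|^2.\tag{2.4}$$
Indeed, set $f$ to zero on $Y$ and its descendants. The states on $Y$ are unchanged and remain constant below $Y$, so the left side is part of the squared norm of the new output.

Given $s\in\mathbb R^m\setminus\{0\}$ and a vertex $o$, define for $n\succeq o$
$$\pi_n=s^{\mathsf T}P_ns,\qquad\rho_n=\frac{\langle a_n,s\rangle^2}{\pi_n},\qquad\tau_n=\sum_{o\preceq k\prec n}\rho_k,$$
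with the convention $0/0=0$. The *$s$-stage from $o$* is $\{n\succeq o:\tau_n<\log(4m)\}$. Its *exits* are the minimal descendants of $o$ outside it. The values of $\pi$ at the children of $n$ sum to $(1-\rho_n)\pi_n\le e^{-\rho_n}\pi_n$. Hence the sum of $e^{\tau_n}\pi_n$ over any antichain is at most $\pi_o$, and
$$\sum_{n\text{ exit}}\pi_n\le\frac{\pi_o}{4m}.\tag{2.5}$$

Let $s_1,\dots,s_m$ be an orthonormal eigenbasis of $P_o$. Run the $s_1$-stage from $o$, then the $s_2$-stages from its exits, and so on up to $s_m$. Call the union the *epoch from $o$*, and let $Q$ be the sum of $P_n$ over the exits of its last stages. By (2.5) and the definition of $P_n$, we have $s_i^{\mathsf T}Qs_i\le s_i^{\mathsf T}P_os_i/(4m)$ for every $i$. The Cauchy–Schwarz inequality gives
$$Q\le\tfrac14P_o.\tag{2.6}$$

Let $E_0$ be the union of the epochs from the roots, $E_1$ the union of the epochs from their exits, and so on. For an input supported in $E_j$, the states are constant from the starting vertices of $E_{j+1}$ onwards. Apply (2.4) to those vertices and then (2.6) $i-j-1$ times. This proves (i).

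Within a stage, consider a vertex with $j\delta^2\le\tau_n<(j+1)\delta^2$. Label it $2j$ if $\tau_n+\rho_n<(j+1)\delta^2$, and $2j+1$ otherwise. Ordering the vertices first by stage number and then by label splits $E_i$ into at most
$$2m\big(\delta^{-2}\log(4m)+1\big)\le6m^2/\delta^2$$
layers. Distinct stages with the same number are mutually incomparable, so they may be treated separately.

A layer with an odd label is an antichain, and there $Z_J=0$. On an even layer $J$ of an $s$-stage, replace $a_n$ by
$$a_n'=a_n-\frac{\langle a_n,s\rangle}{\pi_n}P_ns\in s^\perp.$$
The resulting matrix $Z'$ has order $m-1$. For $f$ supported in $J$, the Cauchy–Schwarz inequality gives
$$\|(Z_J-Z')f\|^2\le\sum_{n\in J}\rho_n\,z_n^*P_nz_n.$$
The intervals $[\tau_n,\tau_n+\rho_n)$, $n\in J$, lie in one interval of length $\delta^2$. The vertices whose intervals contain a given point form an antichain. Integrating (2.4) over that point bounds the last sum by $\delta^2\|Z\|^2\|f\|^2$. This proves (ii). $\square$

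**Lemma 2.5.** *If $G$ is $K$-stable of order $m$ on any finite forest, then $\|G\|\le\exp(C^m)$, where $C$ depends only on $K$.*

*Proof.* Put $K_m=K(m+2)/(m+1)\le2K$, and take $C_0,\vartheta$ from Lemma 2.2 for $2K$. We construct bounds $\Lambda_m\ge1$ for $K_m$-stable matrices of order $m$, starting with $\Lambda_0=1$. Let $G$ be such a matrix with $m\ge1$, and put
$$\mu=2\Lambda_{m-1},\qquad\xi=\frac1{K_m}-\frac1{K_{m-1}}=\frac1{K(m+1)(m+2)},\qquad\delta=\frac{\xi}{24K\mu}.$$
The matrix $Z=I-R_G(1/\mu)$ has order $m$ and norm less than $3K$. Apply Lemma 2.4 to $Z/(3K)$, and write $D=6m^2/\delta^2$.

*Step 1: $\|G_J\|\le\mu$ on each layer $J$ from Lemma 2.4(ii).* Suppose not. We have $Z_J=I-R_{G_J}(1/\mu)$, and $\|Z_J-Z'\|\le3K\delta\le\frac14$ for some $Z'$ of order $m-1$. Apply $X\mapsto X^{[r]}$, for the depth layering, to $G_J$, $Z_J$ and $Z'$. By Lemma 2.1 this preserves these relations, the orders and the stability. So we may assume $\|G_J\|=\mu$.

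Then $\|(I-Z_J)^{-1}\|\le2$ and $\|(I-Z')^{-1}\|\le4$. The matrix $G'=\mu Z'(I-Z')^{-1}$ has order $m-1$, and
$$\|G'-G_J\|=\mu\,\|(I-Z')^{-1}-(I-Z_J)^{-1}\|\le24K\mu\delta=\xi.$$
Hence $G'$ is $K_{m-1}$-stable and $\|G'\|\ge\mu-\xi>\Lambda_{m-1}$. This is a contradiction.

*Step 2: the bound on $T$.* We now use the layering $(E_i)$. Let $G^{(d)}$ be the $d$-th block subdiagonal of $G$, and put $S_N=\sum_{d<N}(1-d/N)G^{(d)}$. This is the average of the block diagonal parts of $G$ over the $N$ ways of grouping the $E_i$ into consecutive windows of length $N$. By Step 1 and Lemma 2.2, $\|S_N\|\le C_0\mu(ND)^\vartheta$.

For $r=1-h\in(0,1)$ we have $G^{[r]}=h^2\sum_{N\ge1}Nr^{N-1}S_N$. The weights form a probability distribution with mean at most $2/h$. Jensen's inequality therefore gives
$$\|(I-Z^{[r]})^{-1}\|=\|I+G^{[r]}/\mu\|\le2C_0(2D/h)^\vartheta.$$
On the other hand, Lemma 2.4(i) gives
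$$\|Z-Z^{[r]}\|\le3K\sum_{d\ge1}(1-r^d)2^{1-d}\le12Kh.$$
Choose $h$ by $h^{\vartheta-1}=48KC_0(2D)^\vartheta$, so that the product of the last two bounds is $\frac12$. A Neumann series yields
$$\|I+G/\mu\|=\|(I-Z)^{-1}\|\le\frac1{12Kh},$$
and so $\|G\|\le2\mu/h$. We may thus take $\Lambda_m=(2m\Lambda_{m-1})^{C_1}$, with $C_1$ depending only on $K$. This recursion gives $\log\Lambda_m\le C^m$. $\square$

We also need the Kakutani–Fan–Glicksberg theorem.

**Lemma 2.6** ([3]). *Let $\mathcal X$ be a nonempty compact convex subset of a locally convex Hausdorff space. Every map $\Gamma:\mathcal X\to2^{\mathcal X}$ with closed graph and nonempty convex values has a point $X\in\Gamma(X)$.*

## 3. PROPOSED METHOD

This section fixes the error model and the class of methods. It then gives the member of the class that is used for the upper bound.

**Assumption 3.1.** $A$ is maximal monotone and $A^{-1}(0)\ne\emptyset$.

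**Assumption 3.2.** The numbers $\gamma>0$ and $\eta\in(0,1)$ are fixed. A query at $y_n\in H$ with step size $\gamma_n\in(0,\gamma]$ returns $J_{\gamma_n}y_n+e_n$, where
$$\|e_n\|\le\eta\,\|y_n-J_{\gamma_n}y_n\|.$$
We call $v_n=y_n-J_{\gamma_n}y_n-e_n$ the *answer*.

**Definition 3.3.** An *$m$-vector method* starts from $u\in H$ and $z_1=0\in H^m$. It makes the queries
$$y_n=u-a_n^{\mathsf T}z_n,\qquad\text{where }\ z_n=M_nz_{n-1}+b_nv_{n-1}\quad(n\ge2).\tag{3.1}$$
Here $a_n,b_n\in\mathbb R^m$, $M_n\in\mathbb R^{m\times m}$ and $\gamma_n\in(0,\gamma]$ are chosen after $v_1,\dots,v_{n-1}$ are known, by any rule, possibly random. The method is *continuous* if, for each $n$, they are continuous functions of the Gram matrix $(\langle v_i,v_j\rangle)_{i,j<n}$.

Only vectors are counted. Scalar storage, the size of the coefficients and the number of iterations are unrestricted.

**Algorithm 3.4.**

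(S.0) Choose $u\in H$ and $m\ge1$. Put $q=1-(1-\eta)/40$, $s_1^j=u$ for $1\le j\le m$, and $n=1$.

(S.1) Form
$$y_n=q^mu+(1-q)\sum_{j=1}^mq^{j-1}s_n^j,$$
and obtain $x_n=J_\gamma y_n+e_n$.

(S.2) Put $s_{n+1}^j=(1-2^{-j})s_n^j+2^{-j}x_n$ for $1\le j\le m$. Increase $n$ by one and return to (S.1).

**Remark 3.5.** (a) Algorithm 3.4 is an $m$-vector method with constant coefficients. It stores the vectors $s_n^j-u$.

(b) Scheme (1.2), started at $x_0=x_1=u$ and with its error arising in the resolvent, is a $2$-vector method when $\gamma_n\le\gamma$. With prescribed $\alpha_n,\gamma_n$ and the choice $\beta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ from [14], it is continuous. Its analogue with $k$ inertial terms is a $(k+1)$-vector method.

(c) An output formed from the stored vectors can be regarded as a query whose answer is ignored. A lower bound for all queries therefore covers such outputs, and any rule for selecting among them.

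## 4. CONVERGENCE ANALYSIS

Our main result is the following obstruction.

**Theorem 4.1.** *For each $\eta\in(0,1)$ there is $C>1$ with the following property. Let $H$ be infinite-dimensional, $u\in H$, $\gamma>0$ and $m\ge1$. Consider either*

(a) *all $m$-vector methods, with $\varepsilon=\exp(-C^m)$; or*

(b) *the continuous $m$-vector methods, with $\varepsilon=C^{-m}$.*

*There is a continuous affine operator $A$, strongly monotone with modulus $\varepsilon/\gamma$, whose zero $p$ satisfies $\|u-p\|=1$, such that for every method in the class some errors obeying Assumption 3.2 give*
$$\|y_n-p\|\ge\|y_n-J_\gamma y_n\|\ge\varepsilon\qquad\text{for all }n\ge1.$$
*In case* (a), *each error depends only on the choices that the method has already made.*

We first prove the statement for direct evaluations of the operator.

**Proposition 4.2.** *In the setting of Theorem 4.1, there are a linear operator $B$ and a point $p$ with*
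$$\|B\|\le1,\qquad\langle Bx,x\rangle\ge\varepsilon\|x\|^2,\qquad\|u-p\|=1,$$
*such that every recursion (3.1) in the class can be given answers $v_n=f_n+d_n$ satisfying*
$$f_n=B(y_n-p),\qquad\|d_n\|\le\eta\|f_n\|,\qquad\|f_n\|\ge\varepsilon\quad\text{for all }n.$$
*In case* (a), *$d_n$ depends only on the choices already made.*

*Proof. Step 1: the operator.* Put $K=2(1+1/\eta)$. Let $\Lambda\ge1$ be the bound of Lemma 2.5 in case (a) and of Lemma 2.3 in case (b), and put $\lambda_0=1/(4\Lambda)$.

Choose a finite set $\Sigma\subset\{\lambda\in\Omega:\operatorname{Re}\lambda\ge\eta\lambda_0/8\}$ containing $\lambda_0$, such that every $\lambda\in\Omega$ with $|\lambda|\ge\lambda_0$ equals $\lambda'(1+\xi)$ for some $\lambda'\in\Sigma$ and $|\xi|\le\eta/2$. To find it, rotate $\lambda$ towards the positive axis by at most $\eta/4$ and use compactness.

Identify a separable subspace of $H$ with $\bigoplus_{\lambda\in\Sigma}\ell^2(\mathbb N;\mathbb C)$, viewed as a real space. Let $B$ be multiplication by $\lambda$ on the summand indexed by $\lambda$, and the identity on the orthogonal complement. Choose $p$ so that $u-p$ is a unit vector in the summand $\lambda_0$. Then $B$ is strongly monotone with modulus $\eta\lambda_0/8$. We shall achieve $\|f_n\|\ge\lambda_0/2$, which proves the proposition after enlarging $C$.

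*Step 2: a convex condition.* Let $\mathcal T$ be the tree of all finite lists of coefficients $(M_j,b_j,a_j)_{2\le j\le n}$, ordered by extension. Formula (2.1) defines a matrix $G$ on $\mathcal T$, and along any run (3.1) reads $y=u\mathbf 1-G(f+d)$.

We take the $d_n$ in the direct sum, orthogonal to $u-p$ for the complex inner product. Let $X^\lambda$ be the complex Gram kernel of their components in the summand $\lambda$. Put
$$Z_\lambda=I-R_G(\lambda),\qquad g=\lambda_0R_G(\lambda_0)\mathbf 1.$$
Each row of these expressions involves only a vertex and its ancestors. Solving for $f$ in each summand gives
$$\|f_n\|^2=g_n^2+\sum_{\lambda\in\Sigma}(Z_\lambda X^\lambda Z_\lambda^*)_{nn},\qquad\|d_n\|^2=\sum_{\lambda\in\Sigma}X^\lambda_{nn}.$$
It suffices to find positive semidefinite kernels $X=(X^\lambda)$ such that
$$\Phi_n(X):=\eta^2\|f_n\|^2-\|d_n\|^2\ge\eta^2\lambda_0^2/4\tag{4.1}$$
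at every vertex visited. Each $\Phi_n$ is affine in $X$.

*Step 3: finite solvability.* Let $T$ be a finite subtree containing the root. In case (b) assume that $T$ is a path. Suppose that (4.1) has no solution on $T$. By separation of convex sets there is a probability vector $w$ on $T$ with
$$\sum_nw_n\Phi_n(X)\le\eta^2\lambda_0^2/4\quad\text{for all }X.$$
Write $\|x\|_w^2=\sum_nw_n|x_n|^2$. Taking $X=0$, and then large multiples of rank-one kernels, we get
$$\|g\|_w\le\lambda_0/2,\qquad\eta^2\|Z_\lambda x\|_w^2\le\|x\|_w^2\quad(\lambda\in\Sigma,\ x\in\mathbb C^T).$$
Since $Z_\lambda$ is causal with zero diagonal, the second inequality also holds for weights proportional to $t^{\operatorname{depth}(n)}$ with $t>0$ small. Mixing in a small amount of these weights, we may assume that $w>0$, that the second inequality holds, and that $\|g\|_w<\frac23\lambda_0$.

Let $\widetilde G$ be the conjugate of $G_T$ by $\operatorname{diag}(\sqrt{w_n})$, so that its norm is the $w$-norm of $G_T$. It has order $m$. By (2.2) and the choice of $\Sigma$,
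$$\|R_{\widetilde G}(\lambda)\|\le K\quad\text{for }\lambda\in\Omega,\ |\lambda|\ge\lambda_0.\tag{4.2}$$
From $\lambda_0\mathbf 1=(I+\lambda_0G_T)g$ we obtain $\|\widetilde G\|>1/(2\lambda_0)$. By Lemma 2.1(iv), some $\widetilde G^{[r]}$ has norm exactly $1/(2\lambda_0)=2\Lambda$ and still satisfies (4.2). For $|\lambda|\le\lambda_0$ its resolvent has norm at most $2$. It is therefore $K$-stable of order $m$, which contradicts the definition of $\Lambda$.

*Step 4: case* (a). If (4.1) holds at $n$ and its ancestors, then
$$\|d_n\|\le\|f_n\|\le1+2\sum_{k\prec n}|G_{nk}|\,\|f_k\|.\tag{4.3}$$
So each entry of a solution has a bound independent of $T$. Extend the solutions from Step 3 by zero. Each constraint is closed and involves finitely many entries. By Tychonoff's theorem there are positive semidefinite kernels on $\mathcal T$ satisfying (4.1) at every vertex.

A run of any method follows a path in $\mathcal T$. When it reaches a vertex, choose the components of $d_n$ to have the prescribed norms and inner products with the earlier errors. The Gram–Schmidt construction does this with at most one new direction in each summand, and it uses no future choice of the method.

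*Step 5: case* (b). Fix a continuous method, and consider positive semidefinite kernels $X$ indexed by $\mathbb N$. Run the method with errors having these kernels, whether or not they are admissible. This produces a matrix $G(X)$. By induction, its $n$-th row is a continuous function of the entries $X^\lambda_{ij}$ with $i,j<n$.

Define recursively
$$L_n=1+2\sum_{k<n}L_k\max|G_{nk}(X)|,$$
where the maximum is over all $X$ with $X^\lambda_{jj}\le L_j^2$ for $j<n$ and $\lambda\in\Sigma$. Let $\mathcal X$ consist of the $X$ that satisfy these bounds for all $j$. It is convex, and compact in the product topology.

For $X\in\mathcal X$, let $\Gamma(X)$ be the set of kernels that satisfy (4.1) for all $n$ with the fixed matrix $G(X)$. This set is convex, and it lies in $\mathcal X$ by (4.3). It is nonempty by Step 3 and compactness. The graph of $\Gamma$ is closed. Lemma 2.6 gives $X\in\Gamma(X)$, and errors with these kernels satisfy (4.1) along the run that they themselves produce. $\square$

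*Proof of Theorem 4.1.* Apply Proposition 4.2 with $\eta/2$ in place of $\eta$, and put $A(y)=\frac{\eta}{4\gamma}B(y-p)$. Answer the $n$-th query with
$$v_n=c_n(f_n+d_n),\qquad c_n=\frac{\eta\gamma_n}{4\gamma}\le\frac\eta4.$$
The factor $c_n$ can be absorbed into $b_{n+1}$, and this preserves continuity of the method. The exact residual $r_n=y_n-J_{\gamma_n}y_n$ satisfies $c_nf_n=(I+c_nB)r_n$. Hence
$$\|v_n-r_n\|\le\Big(\frac\eta4+\frac\eta2\Big(1+\frac\eta4\Big)\Big)\|r_n\|\le\eta\|r_n\|,$$
so Assumption 3.2 holds. The same identity with step size $\gamma$ gives $\|y_n-J_\gamma y_n\|\ge\eta\|f_n\|/5$. Finally, $I-J_\gamma$ is nonexpansive and vanishes at $p$. Enlarging $C$ completes the proof. $\square$

We next show that the exponential dependence on $m$ in case (b) is correct.

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, Algorithm 3.4 satisfies, for every $N\ge1$,*
$$\Big(\frac1N\sum_{n=1}^N\|y_n-J_\gamma y_n\|^2\Big)^{1/2}\le\frac{2}{1-\eta}\Big(q^m+\sqrt{\frac{2^m}{N}}\Big)\operatorname{dist}(u,A^{-1}(0)).$$

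*Proof.* Translate so that the zero nearest to $u$ is the origin. Put $h_j=2^{-j}$ and $\omega_j=(1-q)q^{j-1}$. Then $y_n=\alpha_nu+\sum_{k=1}^{n-1}c_kx_{n-k}$, where
$$c_k=\sum_j\omega_jh_j(1-h_j)^{k-1},\qquad\alpha_n=q^m+\sum_j\omega_j(1-h_j)^{n-1}.$$
Let $S$ be convolution with $(c_k)_{k\ge1}$ on $\ell^2(\mathbb Z;H)$, so that $\|S\|\le\sum c_k=1-q^m$. Let $g_n=\alpha_nu$ for $1\le n\le N$, and set $g_n=e_n=0$ for all other $n$. Then
$$\|g\|\le(q^m\sqrt N+2^{m/2})\|u\|.$$

By the contraction principle, the equations
$$y=g+S(w+e),\qquad w_n=J_\gamma y_n$$
have a solution in $\ell^2$ that vanishes for $n\le0$. For $1\le n\le N$ it agrees with the algorithm. Put $f=y-w$, so that $f_n\in\gamma A(w_n)$.

By monotonicity, $\langle f_n,w_n\rangle\ge0$ and
$$\langle f_n,w_{n-k}\rangle+\langle f_{n-k},w_n\rangle\le\langle f_n,w_n\rangle+\langle f_{n-k},w_{n-k}\rangle.$$
Multiplying by $c_k/2$ and summing gives $\langle f,Mw\rangle\ge0$, where $M=I-(S+S^*)/2$. Now $(I-S)w=g+Se-f$. So $Q=M(I-S)^{-1}$ satisfies
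$$\langle f,Qf\rangle\le\langle Q^*f,g+Se\rangle.$$
Let $\psi(z)=1-\sum c_kz^k$, $|z|=1$, be the symbol of $I-S$, and let $\phi=\arg\psi$. The symbol of $Q$ is $e^{-i\phi}\cos\phi$. By Parseval's identity, $\langle f,Qf\rangle=\|Q^*f\|^2$. Consequently
$$(\min\cos\phi)\,\|f\|\le\|Q^*f\|\le\|g\|+\|e\|\le\|g\|+\eta\|f\|.\tag{4.4}$$

It remains to bound $\phi$. For $z\ne1$ write $z/(1-z)=-\frac12+it$ with $t$ real. Then
$$\psi(z)=q^m+\sum_{j=1}^m\omega_j\psi_j,\qquad\psi_j=\frac1{1-h_j/2+ih_jt}.$$
Let $l\ge1$ be the least integer with $2^{-l}|t|\le1$. All $\psi_j$ have positive real part. Moreover $\operatorname{Re}\psi_j\ge\frac25$ for $j\ge l$, and $|\operatorname{Im}\psi_j|\le2^{1-|j-l|}$ for all $j$. Since $q\ge\frac34$,
$$\operatorname{Re}\psi\ge\tfrac25q^{l-1},\qquad|\operatorname{Im}\psi|\le2(1-q)q^{l-1}\sum_{k\in\mathbb Z}q^k2^{-|k|}\le8(1-q)q^{l-1}.$$
Thus $\cos\phi\ge1-|\tan\phi|\ge1-20(1-q)=(1+\eta)/2$. By (4.4), $\|f\|\le2\|g\|/(1-\eta)$, which is the assertion. $\square$

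**Corollary 4.4.** *Let $H$ be infinite-dimensional, and fix $\eta$ and $\gamma$ in Assumption 3.2. Consider either of the following guarantees, required for all admissible errors:*

(i) *$\inf_n\|y_n-J_\gamma y_n\|\le\varepsilon\operatorname{dist}(u,A^{-1}(0))$ for all $A$ satisfying Assumption 3.1;*

(ii) *$y_n$ converges strongly to the zero of $A$, for all maximal monotone $A$ that are strongly monotone with modulus $\varepsilon/\gamma$.*

*As $\varepsilon\to0$, the least $m$ for which a continuous $m$-vector method gives the guarantee is $\Theta(\log(1/\varepsilon))$. For arbitrary $m$-vector methods it lies between $c\log\log(1/\varepsilon)$ and $C\log(1/\varepsilon)$. The constants are positive and depend only on $\eta$.*

*Proof.* The lower bounds follow from Theorem 4.1, and the upper bound for (i) from Theorem 4.3.

For (ii), strong monotonicity gives $\|y-p\|\le(1+1/\varepsilon)\|y-J_\gamma y\|$. Choose $m=O(\log(1/\varepsilon))$ with $8(1+1/\varepsilon)q^m\le1-\eta$, and fix $N\ge2^mq^{-2m}$. By Theorem 4.3, the mean of $y_1,\dots,y_N$ lies within $\|u-p\|/2$ of $p$. Each of these queries lies within $\sqrt N\|u-p\|/2$ of $p$.

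Restart Algorithm 3.4 from that mean every $N$ steps. The queries then converge to $p$ linearly. The current anchor and the running sum take two more vectors, and all coefficients are prescribed. $\square$

**Remark 4.5.** (a) With bounded step sizes, the error hypothesis of [14] cannot be replaced by (1.3) for any $\eta>0$. Adding finitely many inertial terms, relaxations or restarts does not change this.

(b) Errors obeying (1.3) satisfy $\|e_n\|\le\frac{\eta}{1-\eta}\|v_n\|$. So Theorem 4.1 also applies to Rockafellar's form of the relative criterion, with any constant positive tolerance.

(c) For discontinuous rules we have not closed the gap between $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. We have also not determined the sharp dependence on $\eta$.

## 5. APPLICATION

We conclude by comparing convex minimization with saddle point problems.

Let $A=\partial\varphi$, where $\varphi$ is proper, convex, lower semicontinuous and has a minimizer. Then $I-J_\gamma$ is the $1$-Lipschitz gradient of a function $\Psi$ that is bounded below, namely $\gamma$ times the Moreau envelope of $\varphi$. Consider the $1$-vector method $y_{n+1}=y_n-hv_n$ with $\gamma_n=\gamma$ and $h=(1-\eta)/(1+\eta)^2$. The classical descent estimate [11] gives
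$$\Psi(y_{n+1})\le\Psi(y_n)-\tfrac12h(1-\eta)\|y_n-J_\gamma y_n\|^2.$$
So the residual tends to zero for every $\eta<1$. Quadratic saddle point problems behave differently.

**Corollary 5.1.** *Fix $\eta\in(0,1)$ and $\kappa>e$. Suppose a recursion (3.1) on $\ell^2\times\ell^2$ receives as answers the vectors $(\nabla_s\mathcal L,-\nabla_t\mathcal L)(y_n)$, with relative error at most $\eta$. Suppose it converges strongly to the saddle point, for all such errors and for every quadratic $\mathcal L(s,t)$ that is $\kappa^{-1}$-strongly convex in $s$, $\kappa^{-1}$-strongly concave in $t$, and has a $1$-Lipschitz gradient. Then*
$$m\ge c\log\log\kappa,$$
*and $m\ge c\log\kappa$ if the method is continuous. Here $c>0$ depends only on $\eta$.*

*Proof.* In Proposition 4.2, identify the whole space with the complex direct sum, and write $y-p=s+it$. Then $B(y-p)=(\nabla_s\mathcal L,-\nabla_t\mathcal L)$ for
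$$\mathcal L(s,t)=\sum_{\lambda\in\Sigma}\Big(\frac{\operatorname{Re}\lambda}2\big(\|s_\lambda\|^2-\|t_\lambda\|^2\big)-\operatorname{Im}\lambda\,\langle s_\lambda,t_\lambda\rangle\Big).$$
This function belongs to the stated class if $\kappa^{-1}\le\varepsilon$, and the method fails on it. Hence $\kappa<\exp(C^m)$ in general, and $\kappa<C^m$ for continuous methods. $\square$

Simultaneous descent-ascent and the extragradient method have the form (3.1), as do their anchored and inertial variants with finitely many terms. The loss of tolerance with growing condition number, proved in [18] for the first method and observed there for the second, thus occurs for every method of this form with a bounded number of stored vectors.
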